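\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\vx{{\bm x}}\def\vy{{\bm y}}\def\vz{{\bm z}}\def\vg{{\bm g}}
\def\vd{{\bm d}}\def\ve{{\bm e}}\def\vp{{\bm p}}\def\vv{{\bm v}}
\def\vu{{\bm u}}\def\vr{{\bm r}}\def\vxi{{\bm\xi}}\def\vi{{\bm\iota}}
\def\hg{\hat{\bm g}}
\def\cO{\mathcal O}\def\cS{\mathcal S}\def\cG{\mathcal G}\def\cA{\mathcal A}
\def\cE{\mathcal E}\def\cQ{\mathcal Q}\def\cU{\mathcal U}\def\cT{\mathcal T}
\def\cR{\mathcal R}\def\cL{\mathcal L}\def\cW{\mathcal W}

\begin{document}
\title{Convergence Analysis of Nesterov's Accelerated Gradient Descent without Convexity: Sharp Smoothness Thresholds}
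\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much smoothness Nesterov's Accelerated Gradient Descent (NAG) needs when the objective is not convex. The method is left unchanged: its momentum tends to one, and it uses no restart, line search or randomization. Suppose that the objective has $s\in(2,4]$ derivatives in the H\"older sense, and that the constant step size is chosen optimally for $T$ iterations. For non-convex functions with a bounded sublevel set, the worst-case rate for the squared gradient norm is exactly $T^{-(2-4/s)}$. For star-convex functions, the worst-case rate for the function value gap is exactly $T^{-\min\{2,s-1\}}$, up to a logarithm at $s=3$. Hence the threshold is four derivatives for matching gradient descent in general, and three for acceleration under star-convexity. With four derivatives, one step size works for every horizon and every momentum sequence in $[0,1]$. Just below four, we construct a single coercive function on $\R^3$ on which NAG fails to converge for arbitrarily small step sizes. The upper bounds extend to mini-batch stochastic gradients under relaxed affine-variance noise with only a second moment.
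\end{abstract}

\section{Introduction}
This paper concerns the unconstrained problem
\begin{align}
\min_{\vx\in\R^d}f(\vx),
\end{align}
where $f$ is smooth with infimum $f^*>-\infty$ but need not be convex. Its gradient is available either exactly or through an unbiased estimator. We study Nesterov's Accelerated Gradient Descent (NAG) in its textbook form,
\begin{align}\label{nag}
\vy_1=\vx_0,\qquad \vx_t=\vy_t-\beta\nabla f(\vy_t),\qquad \vy_{t+1}=\vx_t+\theta_t(\vx_t-\vx_{t-1}).
\end{align}

On convex functions with $L$-Lipschitz gradient, the \emph{standard momentum} $\theta_t=\frac{t-1}{t+2}$ gives a function value gap of order $1/T^2$ after $T$ iterations \cite{nesterov,su}. On non-convex functions, Gradient Descent (GD) drives the squared gradient norm to zero at the rate $1/T$. For NAG, the usual energy argument loses $L\norm{\vx_t-\vx_{t-1}}^2$ per step to negative curvature, and friction covers this loss only if $\beta L\lesssim 1-\theta_t$. Since $\theta_t\to1$, the argument allows no fixed step size. Non-convex analyses therefore weaken the momentum or change the algorithm.

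The recent work of Yu and Lin \cite{yulin} displays this gap clearly. Under generalized smoothness and relaxed affine-variance noise, they prove accelerated rates for a variant of NAG on convex functions. For non-convex functions they switch, as in \cite{gl}, to a conservative schedule that behaves like Stochastic Gradient Descent (SGD). Yet in their experiments on phase retrieval and a two-layer network, the schedule designed for convex problems is the fastest, and they note that their theory does not cover this. Their analysis exploits bounds on the second derivative over a sublevel set. This suggests asking whether bounds on further derivatives can take the place of convexity.

We show that they can, and we find how many derivatives are needed. Smoothness is measured as follows.

\begin{definition}[$(s,L,D)$-smoothness]\label{def}
Let $s\in(2,4]$, $k=\lceil s\rceil-1$ and $L,D>0$. A function $f\in C^k(\R^d)$ is $(s,L,D)$-smooth on $\cS$ if $\cS$ lies in a ball of radius $D$, $\norm{\nabla^jf}\le LD^{2-j}$ on $\cS$ for $2\le j\le k$, and
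\begin{align*}
\norm{\nabla^kf(\vx)-\nabla^kf(\vy)}\le LD^{2-s}\norm{\vx-\vy}^{s-k}\qquad\text{for every segment }[\vx,\vy]\subset\cS.
\end{align*}
\end{definition}
The powers of $D$ give $L$ the units of a curvature. The case $s=3$ means a Lipschitz Hessian, and every $C^4$ function satisfies the definition with $s=4$ on every bounded set. No growth condition is imposed outside $\cS$.

The contributions are the following.
\begin{enumerate}
\item On non-convex functions with a bounded sublevel set, NAG attains the rate $T^{-(2-4/s)}$ for the squared gradient norm, for every momentum sequence in $[0,1]$ (Theorem \ref{thm1}). For $s=4$ the rate is $1/T$, and the step size depends on neither $T$ nor the momentum.
\item On star-convex functions, NAG attains the rate $1/T^2$ for $s>3$, the rate $\log T/T^2$ for $s=3$, and the rate $T^{1-s}$ for $s<3$ (Theorem \ref{thm2}).
\item Both results hold for mini-batch stochastic NAG (SNAG) under the expected form of the relaxed affine-variance condition (Theorem \ref{thm3}).
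\item For the standard momentum, no choice of step size improves any of these exponents (Theorem \ref{thm4}). Below four derivatives, convergence itself can fail in dimension three for arbitrarily small step sizes (Theorem \ref{thm5}).
\end{enumerate}

The number four has a simple origin. Even with momentum one, NAG dissipates energy in proportion to the squared \emph{acceleration} of its path. A path that stays in a bounded set and takes steps of length $h$ must keep turning, so its acceleration is typically of order at least $h^2$ and it loses energy of order $h^4$ per step. The only source of energy is the variation of $f$ between consecutive query points, which the method does not see. We show that this source has order $h^s$ per step, and that a suitable function attains this order.

Section \ref{related} reviews earlier work and Section \ref{prelim} states the assumptions. Sections \ref{det} and \ref{sto} treat exact and stochastic gradients. Section \ref{low} contains the lower bounds. Examples, complementary lemmas and one omitted proof are in the appendix.

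\section{Related work}\label{related}

\textbf{Accelerated methods for non-convex functions}
Global guarantees under a Lipschitz gradient are known for conservative schedules \cite{gl,yulin} and for momentum bounded away from one \cite{wen,dixit}. The paper \cite{dixit} also proves that NAG with the standard momentum avoids strict saddles, but its global convergence theorem needs momentum at most $1/\sqrt2$. Other methods add function value tests \cite{lilin15}, negative curvature steps \cite{carmon,jin} or restarts \cite{lilin23}; the last three beat GD when the Hessian is Lipschitz. The closest result to Theorem \ref{thm1} that we know is \cite[Proposition 3]{hermant26}. It gives the rate $1/T$ in expectation, with arbitrary positive friction, for the continuized method of \cite{even}, whose coefficients are random. Theorem \ref{thm4} shows that the deterministic method \eqref{nag} does not share this guarantee.

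\textbf{Star-convexity and higher-order smoothness}
Acceleration on star-convex and quasar-convex functions has been obtained by line search \cite{hinder} and by randomization \cite{wang}. For deterministic NAG, the accelerated linear rates of \cite{hermant24,gupta} require the negative curvature to be small. Higher-order smoothness has been used for Runge--Kutta discretizations \cite{zhang} and for the heavy-ball method \cite{verlet}, in both cases on convex functions.

\textbf{Relaxed affine-variance noise}
This noise model is due to \cite{khaled}, where SGD is analyzed on non-convex functions. Accelerated convex rates are proved in \cite{yulin}. When the variance depends only on the function value gap, optimal convex rates are given in \cite{ilan}.

\textbf{Proof techniques}
The dissipation described above is the Hessian-driven damping of \cite{alvarez}, identified inside NAG by \cite{shi}. Correcting a discrete energy by higher-order terms is standard in geometric integration \cite{hlw}. Lemma \ref{gn} is a discrete Gagliardo--Nirenberg inequality \cite{nirenberg}. Confining the iterates by induction follows \cite{li,yulin}. Our lower bounds hide oscillations between sample points, as in classical lower bounds for quadrature, and Theorem \ref{thm5} borrows the roots-of-unity cycles that \cite{goujaud} used against the heavy-ball method.

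Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\caption{Rates with exact gradients, for $\norm{\nabla f}^2$ (non-convex) or $f-f^*$ (star-convex). Here $s=2$ means a Lipschitz gradient. The last rate carries a factor $\log T$ at $s=3$.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
&\textbf{Change to NAG}&\textbf{Convexity}&\textbf{Smoothness}&\textbf{Rate}\\\hline
\cite{gl}&conservative schedule&non-convex&$s=2$&$1/T$\\\hline
\cite{hermant26}&random coefficients&non-convex&$s=2$&$1/T$\\\hline
\cite{hinder}&line search&star-convex&$s=2$&$\tilde{\cO}(1/T^2)$\\\hline
\cite{wang}&random coefficients&star-convex&$s=2$&$1/T^2$\\\hline
Thms \ref{thm1}, \ref{thm4}&none&non-convex&$2<s\le4$&$T^{-(2-4/s)}$\\\hline
Thms \ref{thm2}, \ref{thm4}&none&star-convex&$2<s\le4$&$T^{-\min\{2,s-1\}}$\\\hline
\end{tabular}
\end{table}

\section{Preliminaries}\label{prelim}
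Norms are Euclidean norms and the induced operator norms. Each upper bound uses one of the next two assumptions.

\begin{assumption}[Bounded sublevel set]\label{as1}
For some $\Delta>0$, $f(\vx_0)-f^*\le\Delta$ and $f$ is $(s,L,D)$-smooth on $\cS=\{\vx:f(\vx)-f^*\le4\Delta\}$.
\end{assumption}

\begin{assumption}[Star-convexity]\label{as2}
There are $R>0$ and a minimizer $\vx^*$ such that $\norm{\vx_0-\vx^*}\le R$ and $f(\vx)-f^*\le\ip{\nabla f(\vx)}{\vx-\vx^*}$ for all $\vx$. Moreover, $f$ is $(s,L,16R)$-smooth on the closed ball $\cS$ of radius $16R$ around $\vx^*$.
\end{assumption}

For stochastic gradients we add the following.

\begin{assumption}[Relaxed affine variance, expected form]\label{as3}
Each oracle call at $\vx$ uses fresh randomness and returns $g(\vx)$ with $\E g(\vx)=\nabla f(\vx)$ and
\begin{align*}
\E\norm{g(\vx)-\nabla f(\vx)}^2\le A\left(f(\vx)-f^*\right)+B\norm{\nabla f(\vx)}^2+C.
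\end{align*}
\end{assumption}

\textbf{Notations}
We write $[T]=\{1,\dots,T\}$, $f_t=f(\vy_t)-f^*$ and $\vg_t=\nabla f(\vy_t)$. Sums over $t$ start at $t=1$. The number $c_0\in(0,1)$ is a sufficiently small absolute constant. In the proofs of Sections \ref{det} and \ref{sto}, $\cO(\cdot)$ hides absolute constants that do not depend on $c_0$.

\section{Convergence of NAG without convexity for deterministic optimization}\label{det}

\subsection{Convergence results}
\begin{theorem}\label{thm1}
Let Assumption \ref{as1} hold and let $T\ge1$. Run \eqref{nag} with arbitrary $\theta_t\in[0,1]$ and
\begin{align}\label{step1}
0<\beta\le\frac{c_0}{L}\left(\frac{\Delta}{LD^2T}\right)^{4/s-1}.
\end{align}
Then $\sum_{t\le T}\norm{\vy_{t+1}-\vy_t}^4=\cO(\beta D^2\Delta)$ and
\begin{align}\label{res1}
f(\vy_n)+\frac\beta8\sum_{t\le n}\norm{\nabla f(\vy_t)}^2\le f(\vx_0)+\left(1-\frac s4\right)\Delta,\qquad 2\le n\le T+1.
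\end{align}
In particular, $\frac1T\sum_{t\le T}\norm{\nabla f(\vy_t)}^2\le\frac{12\Delta}{\beta T}$, which is of order $T^{-(2-4/s)}$ for the largest $\beta$ in \eqref{step1}.
\end{theorem}

For $s=4$ the condition is $\beta\le c_0/L$. Thus, on any coercive $C^4$ function and for every sufficiently small step size, the function value never exceeds $f(\vx_0)$, the gradients are square summable, and the steps tend to zero. The limit points then form a connected set of critical points, so the iterates converge if the critical points are isolated. This covers the standard momentum, any rule that resets $\theta_t$, and even $\theta_t\equiv1$. For polynomials, $L$ is comparable to an ordinary smoothness constant; see Appendix \ref{examples}.

For acceleration we use the momentum
\begin{align}\label{sched}
\theta_t=\frac{a_t-1}{a_{t+1}},\qquad a_1=1,\qquad a_t+\frac12\le a_{t+1}\le\frac{1+\sqrt{1+4a_t^2}}2.
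\end{align}
The lower endpoint gives the standard momentum, and the upper one gives the original choice in \cite{nesterov}.

\begin{theorem}\label{thm2}
Let Assumption \ref{as2} hold and let $T\ge1$. Run \eqref{nag} with \eqref{sched} and
\begin{align}\label{step2}
0<\beta\le\frac{c_0}{L\zeta_T},\qquad\zeta_T=\sum_{t\le T}t^{2-s}.
\end{align}
Then $f(\vy_{t+1})-f^*\le\frac{4R^2}{\beta t^2}$ for all $t\in[T]$.
\end{theorem}

For $s>3$ we have $\zeta_T\le\frac{s-2}{s-3}$, so one step size gives the accelerated rate at all times. For $s=3$ and $s<3$, $\zeta_T$ has order $\log T$ and $T^{3-s}$ respectively.

\subsection{Proof of Theorem \ref{thm1}}
We begin with two lemmas about an arbitrary polygon $\vy_1,\dots,\vy_n$ whose segments lie in a set $\cS$ on which $f$ is $(s,L,D)$-smooth. For $1\le t<n$ put
\begin{align*}
\vd_t=\vy_{t+1}-\vy_t,\qquad\ve_t=\vg_{t+1}-\vg_t,\qquad q_t=D\left(\norm{\vd_t}/D\right)^{s/2},
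\end{align*}
and set all three to zero for $t=0$ and $t=n$. This convention removes boundary terms from summation by parts.

Take weights $0\le w_0\le w_1\le\dots\le w_n$ with $w_1>0$ and $w_t\le4w_{t-1}$ for $t\ge2$. Define the acceleration
\begin{align*}
\alpha_t=\norm{\vd_t-\vd_{t-1}}+\left(1-w_{t-1}/w_t\right)\norm{\vd_{t-1}},\qquad t\in[n].
\end{align*}
Let $\cG,\cE,\cQ,\cA$ be the norms $(\sum_{t\le n}w_t\norm{\cdot}^2)^{1/2}$ of the sequences $\vg_t,\ve_t,q_t,\alpha_t$. The shifted sequences $\ve_{t-1}$ and $q_{t-1}$ have norms at most $2\cE$ and $2\cQ$. The trapezoid sum and its error are
\begin{align*}
\cT=\frac12\sum_{t<n}w_t\ip{\vg_t+\vg_{t+1}}{\vd_t},\qquad\cR=\sum_{t<n}w_t(f_{t+1}-f_t)-\cT.
\end{align*}
The first lemma is a discrete chain rule. It takes the place of convexity between consecutive iterates.

\begin{lemma}\label{chain}
Let $\eta=(\beta L)^{1/4}\le1$ and $\cW=\beta\cG^2+\cA^2/\beta+L\cQ^2$. Then
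\begin{align*}
\beta\cE^2\le2\eta^2\cW,\qquad|\cR|\le\eta\cW+\tfrac12L\cQ^2.
\end{align*}
\end{lemma}
\begin{proof}
Let $H_t=\nabla^2f(\vy_t)$. By Lemma \ref{taylor}(i),
\begin{align}\label{hd}
\norm{\ve_t-H_t\vd_t}\le Lq_t,\qquad\norm{\ve_{t-1}-H_t\vd_{t-1}}\le Lq_{t-1}.
\end{align}
Since $\norm{w_t\vd_t-w_{t-1}\vd_{t-1}}\le w_t\alpha_t$, summation by parts gives
\begin{align*}
\cE^2=-\sum_{t\le n}\ip{\vg_t}{w_t\ve_t-w_{t-1}\ve_{t-1}}
\le L\sum_{t\le n}w_t\norm{\vg_t}(\alpha_t+q_t+q_{t-1})\le L\cG(\cA+3\cQ).
\end{align*}
Hence $\beta\cE^2\le\frac12\eta^4\cW+\frac32\eta^2\cW\le2\eta^2\cW$.

By Lemma \ref{taylor}(ii), $\cR$ differs by at most $\frac12L\cQ^2$ from
\begin{align*}
&-\frac1{12}\sum_{t<n}w_t\ip{(H_{t+1}-H_t)\vd_t}{\vd_t}\\
&\qquad=\frac1{12}\sum_{t\le n}\Big[w_t\ip{H_t(\vd_t+\vd_{t-1})}{\vd_t-\vd_{t-1}}+(w_t-w_{t-1})\ip{H_t\vd_{t-1}}{\vd_{t-1}}\Big].
\end{align*}
Each bracket is at most $w_t(\norm{H_t\vd_t}+\norm{H_t\vd_{t-1}})\alpha_t$ in absolute value. By \eqref{hd} and the Cauchy--Schwarz inequality, the displayed expression is at most $\frac14(\cE+L\cQ)\cA\le\eta\cW$ in absolute value.
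\end{proof}

The second lemma says that a bounded path cannot be fast without accelerating.

\begin{lemma}\label{gn}
If all weights equal one, then $\sum_{t<n}\norm{\vd_t}^4\le9D^2\cA^2$.
\end{lemma}
\begin{proof}
Translate so that $\norm{\vy_t}\le D$ for all $t$. Let $J(\vd)=\norm{\vd}^2\vd$. Its Jacobian has norm $3\norm{\vd}^2$, which is convex in $\vd$. Therefore $\norm{J(\vd_t)-J(\vd_{t-1})}\le\frac32(\norm{\vd_t}^2+\norm{\vd_{t-1}}^2)\alpha_t$, and
\begin{align*}
\sum_{t<n}\norm{\vd_t}^4=-\sum_{t\le n}\ip{\vy_t}{J(\vd_t)-J(\vd_{t-1})}\le3D\cA\Big(\sum_{t<n}\norm{\vd_t}^4\Big)^{1/2}.
\end{align*}
This proves the claim.
\end{proof}

We now turn to the algorithm. To prepare for Section \ref{sto}, we replace $\vg_t$ in \eqref{nag} by $\hg_t=\vg_t+\vxi_t$ with arbitrary errors $\vxi_t$, and put $\hg_0=0$. With $\vp_t=\vy_t-\vx_{t-1}$ and $\vv_t=\vx_t-\vx_{t-1}$, the method reads
\begin{align}\label{rec}
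\vp_1=0,\qquad\vv_t=\vp_t-\beta\hg_t,\qquad\vp_{t+1}=\theta_t\vv_t,\qquad\vy_{t+1}-\vy_t=\vp_{t+1}-\beta\hg_t.
\end{align}
In the rest of this subsection all weights equal one. Define
\begin{align*}
P_n&=\frac1{2\beta}\Big(\norm{\vp_n}^2+\sum_{t<n}(1-\theta_t^2)\norm{\vv_t}^2\Big),&
\Psi_n&=f_n+\frac18\Big(P_n+\beta\sum_{t\le n}\norm{\vg_t}^2\Big),\\
\Xi_n^2&=\sum_{t<n}\norm{\vxi_t}^2,&N_n&=-\sum_{t<n}\ip{\vxi_t}{\vp_t}.
\end{align*}
Call $n$ \emph{good} if the polygon $\vy_1,\dots,\vy_n$ lies in $\cS$ and $\Psi_t\le2\Delta$ for all $t\le n$. By Lemma \ref{level}, condition \eqref{step1} implies $\beta L\le c_0$, and $n=1$ is good.

\begin{lemma}\label{ind1}
Under Assumption \ref{as1} and \eqref{step1}, let $2\le n\le T+1$. Suppose that $n-1$ is good, $\beta\Xi_n^2\le\Delta/8$ and $N_n\le\Delta/4$. Then $n$ is good and
\begin{align}\label{energy}
\Psi_n\le f_1+(1-s/4)\Delta+2\beta\Xi_n^2+N_n.
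\end{align}
\end{lemma}
\begin{proof}
The vectors $\vp_{n-1}$, $\beta\vg_{n-1}$ and $\beta\vxi_{n-1}$ have norm $\cO(\sqrt{\beta\Delta})$. By \eqref{rec}, $\norm{\vy_n-\vy_{n-1}}=\cO(\sqrt{c_0\Delta/L})$. Lemma \ref{level} shows that the last segment lies in $\cS$, so Lemmas \ref{chain} and \ref{gn} apply.

Put $\vr_t=(1-\theta_t)\vv_t$ for $t<n$ and $\vr_n=-\vp_n$. Then $\sum_{t\le n}\norm{\vr_t}^2\le2\beta P_n$. Let
\begin{align*}
\cU=P_n+\beta\cG^2+\beta\Xi_n^2+(1-s/4)\Delta.
\end{align*}
By \eqref{rec}, $\vd_t-\vd_{t-1}$ equals $\beta\hg_{t-1}-2\beta\hg_t-\vr_t$ for $t<n$, and equals $\beta\hg_{n-1}+\vr_n$ for $t=n$. Thus
\begin{align}\label{acc}
\cA^2\le\big(3\beta\cG+3\beta\Xi_n+\sqrt{2\beta P_n}\big)^2\le20\beta\cU.
\end{align}
H\"older's inequality, Lemma \ref{gn}, \eqref{step1} and the weighted arithmetic--geometric mean inequality give
\begin{align*}
L\cQ^2\le LD^{2-s}T^{1-s/4}(180\beta D^2\cU)^{s/4}\le180\sqrt{c_0}\,\Delta^{1-s/4}\cU^{s/4}\le360\sqrt{c_0}\,\cU.
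\end{align*}
Hence $\cW=\cO(\cU)$. For small $c_0$, Lemma \ref{chain} yields
\begin{align}\label{err1}
|\cR|+2\cE\sqrt{\beta\cU}\le\cO(c_0^{1/4})\,\cU\le\cU/16.
\end{align}

It remains to compute $\cT$. Telescoping gives
\begin{align*}
P_n=\frac1{2\beta}\sum_{t<n}\left(\norm{\vv_t}^2-\norm{\vp_t}^2\right)=-\frac12\sum_{t<n}\ip{\hg_t}{\vv_t+\vp_t}.
\end{align*}
Using $\vp_{t+1}=\vv_t-\vr_t$ for $t<n$, and then $\vv_t+\vp_t=2\vp_t-\beta\hg_t$, we obtain
\begin{align*}
\cT&=\frac12\sum_{t<n}\ip{\vg_t}{\vv_t+\vp_t}-\frac12\sum_{t\le n}\ip{\vg_t}{\vr_t}-\beta\sum_{t<n}\ip{\vg_t+\tfrac12\ve_t}{\hg_t}\\
&=N_n-P_n-\frac12\sum_{t\le n}\ip{\vg_t}{\vr_t}-\beta\sum_{t<n}\Big(\norm{\vg_t}^2+\tfrac12\ip{\vg_t}{\vxi_t}-\tfrac12\norm{\vxi_t}^2+\tfrac12\ip{\ve_t}{\hg_t}\Big).
\end{align*}
The term with $\vr_t$ is at most $\frac14\beta\cG^2+\frac12P_n$. The term with $\ip{\vg_t}{\vxi_t}$ is at most $\frac1{16}\beta\cG^2+\beta\Xi_n^2$. Since $\norm{\vg_n}^2\le\norm{\vg_{n-1}}^2+2\cE\cG$, we also have $\sum_{t<n}\norm{\vg_t}^2\ge\frac12\cG^2-\cE\cG$. Therefore
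\begin{align*}
\cT\le N_n-\tfrac12P_n-\tfrac3{16}\beta\cG^2+\tfrac32\beta\Xi_n^2+2\cE\sqrt{\beta\cU}.
\end{align*}
Now $f_n-f_1=\cT+\cR$ and \eqref{err1} prove \eqref{energy}. Its right-hand side is at most $2\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
With $\vxi_t=0$, Lemma \ref{ind1} shows by induction that $T+1$ is good, and \eqref{energy} gives \eqref{res1}. The bound on the steps follows from Lemma \ref{gn} and \eqref{acc}, because $\cU=\cO(\Delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Translate so that $\vx^*=0$, and keep the errors $\vxi_t$. Take $w_t=a_{t+1}(a_{t+1}-1)$, so that $w_0=0$. From \eqref{sched}, $\frac{t+1}2\le a_t\le t$, $a_{t+1}\le a_t+1$ and
\begin{align}\label{weights}
\tfrac34a_t^2\le a_t^2-\tfrac14\le w_t\le a_t^2,\qquad0\le w_t-w_{t-1}\le a_t.
\end{align}
In particular, $w_t\ge t(t+2)/4$, $\sum_t1/w_t\le3$, and $w_t\le3w_{t-1}$ for $t\ge2$.

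Put $\vu_t=(a_t-1)\vp_t$, $\vz_t=\vy_t+\vu_t$ and $\gamma_t=(a_{t+1}-1)(a_t-1)\in[0,w_t]$. Direct substitution in \eqref{rec} gives
\begin{gather}
\vz_{t+1}=\vz_t-\beta a_t\hg_t,\qquad
\vy_{t+1}=\frac{\vz_{t+1}}{a_{t+1}}+\Big(1-\frac1{a_{t+1}}\Big)(\vy_t-\beta\hg_t),\label{zy}\\
w_t\vp_{t+1}=a_{t+1}\vu_{t+1}=a_t\vu_t-(1+a_t-a_{t+1})\vu_t-\beta\gamma_t\hg_t.\label{urec}
\end{gather}
In this subsection we use
\begin{gather*}
\Phi_n=w_{n-1}f_n+\frac{\norm{\vz_n}^2}{2\beta}+\frac\beta6\sum_{t<n}w_t\norm{\vg_t}^2,\\
\Xi_n^2=\sum_{t<n}w_t\norm{\vxi_t}^2,\qquad N_n=-\sum_{t<n}a_t\ip{\vxi_t}{\vz_t}.
\end{gather*}
Call $n$ \emph{good} if $\norm{\vy_t}\le8R$ and $\Phi_t\le R^2/\beta$ for all $t\le n$. The index $1$ is good.

If $\norm{\vy_t}\le8R$, then $\norm{\vg_t}\le8LR$, so $\vy_t-\vg_t/L\in\cS$ and the descent inequality gives $\norm{\vg_t}^2\le2Lf_t$. Using $f_1\le L\norm{\vz_1}^2/2$ for $t=1$, we get
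\begin{align}\label{gb}
w_tf_t\le3\Phi_t,\qquad w_t\norm{\vg_t}^2\le6L\Phi_t\qquad\text{whenever }\norm{\vy_t}\le8R.
\end{align}

\begin{lemma}\label{ind2}
Under Assumption \ref{as2}, \eqref{sched} and \eqref{step2}, let $2\le n\le T+1$. If $n-1$ is good, $\beta\Xi_n\le R/4$ and $N_n\le R^2/(8\beta)$, then $n$ is good.
\end{lemma}
\begin{proof}
We first locate $\vy_n$. The bound on $\Phi_{n-1}$ and \eqref{gb} give
\begin{align}\label{gsum}
\beta^2\sum_{t<n}w_t\norm{\vg_t}^2\le6(1+c_0)R^2,
\end{align}
as well as $\beta a_{n-1}\norm{\hg_{n-1}}\le R/2$. Hence $\beta^2\sum_{t<n}w_t\norm{\hg_t}^2\le9R^2$, and $\norm{\vz_t}\le2R$ for all $t\le n$. Iterating \eqref{zy},
\begin{align*}
\norm{\vy_n}\le2R+\beta\sum_{t<n}\norm{\hg_t}\le2R+3\sqrt3R\le8R.
\end{align*}
So the polygon lies in $\cS$, and $\norm{\vu_t}\le10R$ and $\norm{\vp_t}=\cO(R/t)$ for $t\le n$.

Next we bound the error terms. Let $\cU=\Phi_n+R^2/\beta$. By \eqref{gb}, $\beta\cG^2=\cO(\cU)$. Both $1-\theta_t$ and $1-w_{t-1}/w_t$ are $\cO(1/t)$, and $\vp_{t+1}-\vp_t=-(1-\theta_t)\vp_t-\beta\theta_t\hg_t$. As $\beta\norm{\hg_t}=\cO(R)$, we get for $t<n$
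\begin{align*}
\alpha_t=\cO\left(\beta\norm{\hg_t}+\beta\norm{\hg_{t-1}}+Rt^{-2}\right),\qquad q_t^2=\cO\left(\beta^2\norm{\hg_t}^2+R^2t^{-s}\right),
\end{align*}
while $\alpha_n=\cO(\beta\norm{\hg_{n-1}}+R/n)$. Since $w_t\le t^2$, it follows that $\cA^2=\cO(R^2)$ and $L\cQ^2=\cO(LR^2\zeta_T)=\cO(c_0\cU)$. Moreover, H\"older's inequality with exponents $4/3$ and $4$ gives
\begin{align*}
\sum_{t\le n}\norm{\vg_t}\le\Big(\sum_tw_t^{-2/3}\Big)^{3/4}\Big(\cG^2\max_{t\le n}w_t\norm{\vg_t}^2\Big)^{1/4}=\cO\left((L/\beta)^{1/4}\sqrt{\cU}\right).
\end{align*}
Together with Lemma \ref{chain}, \eqref{gb} and $R\le\sqrt{\beta\cU}$, these estimates show that
\begin{align}\label{err2}
|\cR|+\sum_{t<n}\Big(\beta w_t\norm{\ve_t}\norm{\hg_t}+\norm{\vg_t}\norm{\vu_t}\Big)+a_n\norm{\vg_n}\norm{\vu_n}\le\cO(c_0^{1/4})\,\cU\le\cU/8.
\end{align}

Finally we compute the main terms. By \eqref{rec} and \eqref{urec},
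\begin{align*}
\cT={}&\sum_{t<n}\Big(a_t\ip{\vg_t}{\vu_t}-\beta(w_t+\tfrac12\gamma_t)\ip{\vg_t}{\hg_t}\Big)\\
&+\frac12a_n\ip{\vg_n}{\vu_n}-\frac12\sum_{t<n}\Big((1+a_t-a_{t+1})\ip{\vg_t}{\vu_t}+\beta w_t\ip{\ve_t}{\hg_t}\Big),
\end{align*}
and the second line is covered by \eqref{err2}. By \eqref{weights}, $\cT+\cR\ge w_{n-1}f_n-\sum_{t<n}a_tf_t$. Star-convexity and \eqref{zy} give
\begin{align*}
a_tf_t+a_t\ip{\vg_t}{\vu_t}\le a_t\ip{\vg_t}{\vz_t}=\frac{\norm{\vz_t}^2-\norm{\vz_{t+1}}^2}{2\beta}+\frac\beta2a_t^2\norm{\hg_t}^2-a_t\ip{\vxi_t}{\vz_t}.
\end{align*}
Since $w_t\le a_t^2\le\frac43w_t$ and $0\le\gamma_t\le w_t$,
\begin{align*}
\tfrac12a_t^2\norm{\hg_t}^2-(w_t+\tfrac12\gamma_t)\ip{\vg_t}{\hg_t}
&\le w_t\left(-\tfrac13\norm{\vg_t}^2+\tfrac12\norm{\vg_t}\norm{\vxi_t}+\tfrac23\norm{\vxi_t}^2\right)\\
&\le w_t\left(-\tfrac16\norm{\vg_t}^2+2\norm{\vxi_t}^2\right).
\end{align*}
Adding these inequalities yields
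\begin{align*}
\Phi_n\le\frac{R^2}{2\beta}+2\beta\Xi_n^2+N_n+\frac{\cU}8\le\frac{7R^2}{8\beta}+\frac{\Phi_n}8.
\end{align*}
Thus $\Phi_n\le R^2/\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
With $\vxi_t=0$, Lemma \ref{ind2} shows that $T+1$ is good. Hence $f_{t+1}\le R^2/(\beta w_t)\le4R^2/(\beta t^2)$.
\end{proof}

\section{Convergence of SNAG without convexity for stochastic optimization}\label{sto}
SNAG is the recursion \eqref{rec} in which $\hg_t$ is the average of $b\ge1$ oracle answers at $\vy_t$. The sequence $\theta_t$ is deterministic.

\subsection{Convergence results}
\begin{theorem}\label{thm3}
Let Assumption \ref{as3} hold and let $\delta\in(0,1)$. Each of the following statements holds with probability at least $1-\delta$, provided that $b\ge\mathcal B/(c_0\delta)$.
\begin{enumerate}
\item[(i)] Under the conditions of Theorem \ref{thm1}, with $\mathcal B=B+\beta T(A+C/\Delta)$,
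\begin{align*}
\frac1T\sum_{t\le T}\norm{\nabla f(\vy_t)}^2\le\frac{16\Delta}{\beta T}.
\end{align*}
\item[(ii)] Under the conditions of Theorem \ref{thm2}, with $\mathcal B=B+\beta TA+\beta^2T^3C/R^2$,
\begin{align*}
f(\vy_{t+1})-f^*\le\frac{4R^2}{\beta t^2},\qquad t\in[T].
\end{align*}
\end{enumerate}
\end{theorem}

Fix $\delta$ and $s$. Part (i) with $s=4$ reaches a gradient norm $\epsilon$, and part (ii) with $s>3$ reaches a gap $\epsilon$, using respectively
\begin{align*}
\cO\left(\frac{L\Delta}{\epsilon^2}\Big(1+B+\frac{A\Delta+C}{\epsilon^2}\Big)\right)\quad\text{and}\quad
\cO\left((1+B)\sqrt{\frac{LR^2}\epsilon}+\frac{AR^2}\epsilon+\frac{CR^2}{\epsilon^2}\right)
\end{align*}
samples for small $\epsilon$. The first bound has the form of the SGD bound in \cite{khaled}. For $B=0$, the second has the form of the optimal convex bound in \cite{ilan}. The single-sample convex bounds of \cite{yulin} place $A$ in the $\epsilon^{-2}$ term. On the other hand, their sub-Gaussian theorem depends logarithmically on $1/\delta$, whereas ours is linear in $1/\delta$.

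\subsection{Proof of Theorem \ref{thm3}}
\begin{proof}
Let $I_t$ be the indicator that $t$ is good, in the sense appropriate to each part. It is determined by the samples drawn before step $t$. In parts (i) and (ii) respectively, put
\begin{align*}
Z&=\frac\beta\Delta\sum_{t\le T}I_t\norm{\vxi_t}^2,&M_n&=-\frac1\Delta\sum_{t<n}I_t\ip{\vxi_t}{\vp_t};\\
Z&=\frac{\beta^2}{R^2}\sum_{t\le T}I_tw_t\norm{\vxi_t}^2,&M_n&=-\frac\beta{R^2}\sum_{t<n}I_ta_t\ip{\vxi_t}{\vz_t}.
\end{align*}
If $Z\le1/16$ and $\max_{n\le T+1}M_n\le1/8$, then Lemma \ref{ind1} or \ref{ind2} shows by induction that $T+1$ is good. This gives the stated bound.

In part (i), a good $t$ satisfies $f_t\le2\Delta$ and $\norm{\vp_t}^2\le32\beta\Delta$, and we have $\beta\sum_{t\le T}I_t\norm{\vg_t}^2\le16\Delta$. In part (ii), a good $t$ satisfies $w_tf_t\le3R^2/\beta$ and $\norm{\vz_t}^2\le2R^2$, and $\beta^2\sum_{t\le T}I_tw_t\norm{\vg_t}^2\le7R^2$ as in \eqref{gsum}. In both cases, Assumption \ref{as3} gives $\E Z\le16\mathcal B/b$, and $M_n$ is a martingale with $\E M_{T+1}^2\le32\,\E Z$. By the inequalities of Markov and Doob, the failure probability is at most $(16+64\cdot32)\,\E Z\le\mathcal B/(c_0b)\le\delta$.
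\end{proof}

\section{Lower bounds for NAG without convexity}\label{low}

\subsection{Lower bound results}
\begin{theorem}\label{thm4}
For each $s\in(2,4]$ there are constants $\Delta,L,D,c_1>0$ with the following property. For every $T\ge1$ and every $\beta>0$, consider \eqref{nag} with the standard momentum.
\begin{enumerate}
\item[(i)] Some $f$ and $\vx_0$ in finite dimension satisfy Assumption \ref{as1} and
\begin{align*}
\min_{t\le T+1}\norm{\nabla f(\vy_t)}^2\ge c_1T^{-(2-4/s)}.
\end{align*}
\item[(ii)] Some $f$ and $\vx_0$ in finite dimension satisfy Assumption \ref{as2} with $R=1$ and
\begin{align*}
\min_{t\le T+1}f(\vy_t)-f^*\ge c_1T^{-\min\{2,s-1\}}.
\end{align*}
\end{enumerate}
\end{theorem}

Thus the dependence on $T$ in Theorems \ref{thm1} and \ref{thm2} is exact, apart from the logarithm in Theorem \ref{thm2} at $s=3$. For example, with a Lipschitz Hessian the optimally tuned method needs $\Theta(\epsilon^{-3})$ iterations to reach a gradient norm $\epsilon$, while GD needs $\cO(\epsilon^{-2})$.

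The functions in Theorem \ref{thm4} depend on $T$ and $\beta$. The threshold $s=4$ is also visible on one fixed function.

\begin{theorem}\label{thm5}
There are $\beta_0>0$ and a coercive $f\in C^3(\R^3)$, whose third derivative is locally H\"older continuous with every exponent less than one, with the following property. For every rational $\beta\in(0,\beta_0]$ and every sequence $\theta_t\in[0,1]$ with $\theta_t\to1$, there is a non-empty open set of starting points in the ball of radius $2$ from which \eqref{nag} satisfies $\liminf_t\norm{\nabla f(\vy_t)}>0$.
\end{theorem}
By Theorem \ref{thm1}, no such function has a locally Lipschitz third derivative. The proof is in Appendix \ref{omitted}.

\subsection{Proof of Theorem \ref{thm4}}
If $\beta>1$, take $f(x)=x^2$ and $x_0=1$. The iterates alternate in sign and $|y_t|$ never decreases, so both claims hold. From now on $\beta\le1$.

We first choose a trajectory and then build a function that makes NAG follow it. Constants may depend on $s$, but not on $T$, $\beta$ or the dimension. For functions of a time $u\ge0$, let $\cL=\frac{d^2}{du^2}+\frac3u\frac d{du}$. Fix a smooth $\kappa:\R\to[0,1]$ that equals one on $(-\infty,\frac1{10}]$ and zero on $[\frac15,\infty)$.

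\subsubsection{The trajectory}
Let $(\vi_j)_{j\in\mathbb Z}$ be orthonormal and put $\vi=\vi_1-\vi_0$. Take the polygon that passes through $\vi_j$ at parameter $\sigma=j$, and convolve it with a smooth even probability density supported in $[-\frac1{10},\frac1{10}]$. Call the result $\Gamma(\sigma)$, and let $\Theta=\Gamma/\norm\Gamma$. Then $\Gamma(\sigma)=\vi_0+\sigma\vi$ on $[\frac1{10},\frac9{10}]$.

The coordinates of $\Gamma(\sigma)$ have sum one and first moment $\sigma$, so $\Theta$ is an injective immersion. A unit shift of $\sigma$ acts by an isometry, and $\Theta(\sigma)\perp\Theta(\sigma')$ when $|\sigma-\sigma'|\ge3$. By compactness, each derivative of $\Theta$ is bounded and, for some $c>0$,
\begin{align}\label{sep}
\norm{\Theta(\sigma)-\Theta(\sigma')}\ge c\min\{1,|\sigma-\sigma'|\}.
\end{align}
Fix a smooth $\sigma(u)$ with positive derivative for $u>0$, equal to $\frac14+u^2$ for $u\le\frac15$ and to $u$ for $u\ge1$.

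\begin{lemma}\label{curve}
There are $\mu>0$ and a smooth $\rho:[0,\infty)\to[\frac12,\frac58]$ such that $X(u)=\sqrt{\rho(u)}\,\Theta(\sigma(u))$ has bounded derivatives of each order, equals $\vi_0+(\frac14+u^2)\vi$ for $u\le\frac1{10}$, and satisfies $\ip{-\cL X}{X}\ge6\mu$.
\end{lemma}
\begin{proof}
For $u\le\frac15$ we have $\norm{\Gamma(\sigma(u))}^2=\frac58-u^2+2u^4$, and $\cL$ maps this polynomial to $48u^2-8$. Define $\rho(0)=\frac58$ and
\begin{align*}
\dot\rho(u)=u^{-3}\int_0^uv^3\kappa(v)(48v^2-8)\,dv.
\end{align*}
Then $\rho=\norm{\Gamma(\sigma(u))}^2$ for $u\le\frac1{10}$, and $\cL\rho=\kappa(u)(48u^2-8)\le0$. Also $0\ge\dot\rho\ge-2u^{-3}\min\{u,\frac15\}^4$, so $\rho\ge\frac58-\frac2{25}>\frac12$. Finally,
\begin{align*}
\ip{-\cL X}{X}=\norm{\dot X}^2-\tfrac12\cL\rho.
\end{align*}
This is at least $3$ for $u\le\frac1{10}$. For larger $u$ it is at least $\rho\dot\sigma^2\norm{\Theta'}^2$, which is bounded away from zero.
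\end{proof}

For a small $h>0$, put $u_t=h(t+\frac52)$ and
\begin{align*}
G(u)=-\frac{X(u)-2X(u-h)+X(u-2h)}{h^2}-\frac3{u-3h/2}\cdot\frac{X(u-h)-X(u-2h)}h.
\end{align*}
For $2h\le u\le\frac1{10}$ this gives $G=-8\vi=-\cL X$, and we use the same value for $u<2h$. By Taylor's formula, $G+\cL X$ and its derivatives of any fixed order are $\cO(h)$. Let $Y=X+h^2G$. For $h$ below a constant $h_0$, we have $\ip GY\ge5\mu$ and $\frac12<\norm Y<1$.

The definitions give $Y(u_{t+1})=X(u_t)+\frac{t-1}{t+2}(X(u_t)-X(u_{t-1}))$ for $t\ge1$. Consequently, if
\begin{align}\label{interp}
\nabla f(Y(u_t))=\varepsilon G(u_t)\quad\text{for }t\in[T+1],\qquad\text{where }\varepsilon=h^2/\beta,
\end{align}
then NAG started at $\vx_0=Y(u_1)$ has $\vy_t=Y(u_t)$ and $\vx_t=X(u_t)$ for $t\in[T+1]$.

\subsubsection{The objective function}
Regard $Y$ and $G$ also as functions of $\sigma$, with primes denoting derivatives in $\sigma$. They are affine near $\sigma=\frac14$, and we extend them affinely to $\sigma\ge\frac18$. Their derivatives in $\sigma$ are bounded. Put $\bar\sigma=\max\{1,u_{T+1}\}$. On $[\frac18,\bar\sigma+2]$ both take values in a finite-dimensional space, which is our $\R^d$.

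The curve $\hat Y=Y/\norm Y$ is $\cO(h^2)$-close to $\Theta$ in $C^1$, so it satisfies \eqref{sep} with a smaller constant. Let $\omega$ lie within a small constant distance $r$ of $\hat Y([\frac16,\bar\sigma+1])$. By \eqref{sep}, the minimizers of $\frac12\norm{\omega-\hat Y(\sigma)}^2$ lie in an interval of length $\cO(r)$. On this interval the second derivative in $\sigma$ is $\norm{\hat Y'}^2-\cO(r)$, which is bounded away from zero. So the minimizer $\pi(\omega)$ is unique. By the implicit function theorem, its derivatives are bounded independently of $d$.

Let $\chi(\omega)$ be the product of $\kappa(\norm{\omega-\hat Y(\pi(\omega))}^2/r^2)$ and a cutoff in $\pi(\omega)$ that equals one near $[\frac14,\bar\sigma]$ and is supported in $(\frac16,\bar\sigma+1)$. Extended by zero, $\chi$ is smooth with bounded derivatives. For $\vx\ne0$ we evaluate $\chi$ and $\pi$ at $\vx/\norm\vx$, so both are constant along rays.

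For a scalar function $U$, define
\begin{align*}
F(\vx)=U(\sigma)+\ip{G(\sigma)}{\vx-Y(\sigma)},\qquad\sigma=\pi(\vx/\norm\vx).
\end{align*}
At $\vx=Y(\sigma)$ we have $F=U$ and $\nabla F=G+(U'-\ip G{Y'})\nabla\sigma$. We therefore need $U'=\ip G{Y'}$, but only at the times $u_t$.

Let $U_0$ be the primitive of $\ip G{Y'}$ that vanishes at $\sigma=\frac14$. Let $V(u)$ be smooth and vanish on a fixed interval $[0,u_*]$, and extend it by zero to $\sigma<\frac14$. Put
\begin{align}\label{ripple}
U=4\mu+U_0-V+\frac h{2\pi}\dot V(u)\sin\left(2\pi\Big(\frac uh-\frac52\Big)\right).
\end{align}
The derivatives of the last two terms cancel at every $u_t$. Hence $\nabla F(Y(u_t))=G(u_t)$ for every choice of $V$. If $\dot V$ and its first four derivatives are $\cO(\lambda)$, then the sine term has $j$th derivative $\cO(\lambda h^{1-j})$ for $j\le4$.

\begin{proof}[Proof of Theorem \ref{thm4}]
For part (i), let $\varepsilon=h_0^2T^{-(1-2/s)}$ and $h=\sqrt{\beta\varepsilon}$. Take a smooth cutoff $\psi$ that equals one on $[\frac12,1]$ and is supported in $(\frac14,2)$. Set
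\begin{align*}
f(\vx)=\varepsilon\,\psi(\norm\vx)\,\chi F+\max\{0,\norm\vx-2\}^5.
\end{align*}
Then \eqref{interp} holds, so $\norm{\nabla f(\vy_t)}\ge5\mu\varepsilon$. It remains to choose $V$ so that the $C^s$ norm of the first summand is $\cO(1)$. By this norm we mean the derivatives up to order $k$ together with the H\"older seminorm in Definition \ref{def}.

Only times $u=\cO(1+hT)$ occur, and for these
\begin{align*}
\int_0^u\ip{-\cL X}{\dot X}=-\frac12\norm{\dot X(u)}^2-\int_0^u\frac3v\norm{\dot X(v)}^2dv=\cO(\log(\mathrm eT)).
\end{align*}
Let $V_1$ be $U_0$ minus this integral. It vanishes for $u\le\frac1{10}$, and $\dot V_1$ and its derivatives are $\cO(h)$. There are two cases.
\begin{itemize}
\item If $h\le T^{-1/s}$, take $V=0$. Then $|U|=\cO(\log(\mathrm eT)+h^2T)$, and the derivatives of $U$ are bounded. The $C^s$ norm is $\cO(\varepsilon\log(\mathrm eT)+\varepsilon h^2T)=\cO(1)$.
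\item If $h>T^{-1/s}$, take $V=V_1$. The part without the sine term has $C^4$ norm $\cO(\varepsilon\log(\mathrm eT))=\cO(1)$. The remaining part has $j$th derivative $\cO(\varepsilon h^{2-j})$. Interpolating between $j=k$ and $j=k+1$ bounds its $C^s$ norm by $\cO(\varepsilon h^{2-s})=\cO(1)$.
\end{itemize}
Thus $f(\vx_0)-f^*=\cO(1)$, the relevant sublevel set has radius $\cO(1)$, and Assumption \ref{as1} holds with constants that depend only on $s$.

For part (ii), note that $U_0=-16u^2$ for $u\le\frac1{10}$. Fix $u_*\le\frac1{20}$ such that $|U_0|\le\mu/2$ for $u\le2u_*$, and take $V=(1-\kappa(u/(10u_*)))U_0$. Then $\lambda=1$ is admissible. After decreasing $h_0$, we may assume that $h_0<u_*/5$ and that $3\mu\le U\le5\mu$ for all $u\ge0$. So $U\le\ip GY$ there. The same holds for $\sigma<\frac14$, where $U-\ip GY$ is constant.

Let $\varrho$ be smooth and convex, zero on $(-\infty,\mu]$, with slope one on $[2\mu,\infty)$. Put
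\begin{align*}
f=\varepsilon\,\chi\,\varrho(F),\qquad\varepsilon=h_0^2T^{-\min\{2,s-1\}},\qquad h=\sqrt{\beta\varepsilon}.
\end{align*}
Along each ray, $\chi$ is constant and $F$ is affine, with bounded slope and a non-positive value at the origin. So $f\ge0$ vanishes on a ball of constant radius around $0$ and is convex along rays. It is therefore star-convex with $\vx^*=0$. Again \eqref{interp} holds, and $f(\vy_t)=\varepsilon\varrho(U)\ge\mu\varepsilon$.

If $h<u_*/(5T)$, then $u_{T+1}<u_*$. In this case we delete the sine term from \eqref{ripple}. All the properties above persist, and $f$ has $C^4$ norm $\cO(1)$ on the ball of radius $16$. Otherwise $h\ge u_*/(5T)$, which forces $s<3$. By the chain rule, $\norm{\nabla^jf}=\cO(\varepsilon h^{1-j})$ on that ball for $1\le j\le4$. Interpolation bounds the $C^s$ norm by $\cO(\varepsilon h^{1-s})=\cO(1)$. So Assumption \ref{as2} holds in both cases.
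\end{proof}

Taking $V=V_1$ and $\varepsilon=h_0^2/\log(\mathrm eT)$ in part (i) keeps the Hessian bounded. Hence, under a Lipschitz gradient alone, no step size gives the standard momentum a polynomial rate.

\section{Conclusion}
Smoothness can replace convexity in the analysis of the unmodified Nesterov method, and the amount required is now known. Four derivatives give the rate of gradient descent on bounded sublevel sets, for any momentum in $[0,1]$. More than three give full acceleration on star-convex functions. Below these thresholds the exponents are $2-4/s$ and $s-1$, and no step size improves them for the standard momentum.

We have not determined whether the logarithm in Theorem \ref{thm2} at $s=3$ is necessary, and we have not optimized $c_0$. Our stochastic result uses mini-batches. It does not cover the modified single-sample schedule of \cite{yulin}.

\appendix
\section{Examples satisfying the $(4,L,D)$-smoothness condition}\label{examples}
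Let $f$ be a polynomial of degree $m$. Suppose that $\cS$ lies in a ball of radius $D$ on which $\norm{\nabla^2f}\le L_0$. Kellogg's inequality \cite{kellogg} states that a polynomial $P$ of degree at most $m$ satisfies $\max\norm{\nabla P}\le m^2D^{-1}\max|P|$ on such a ball, in any dimension. Applying it to the second and then the third directional derivatives of $f$ shows that $f$ is $(4,m^4L_0,D)$-smooth on $\cS$. So Theorem \ref{thm1} holds for all $\beta\le c_0/(m^4L_0)$.

This covers the phase retrieval objective used in \cite{yulin}, an average of terms $(b_i-\ip{\bm a_i}{\vx}^2)^2$. It has degree four, and its sublevel sets are bounded whenever the vectors $\bm a_i$ span $\R^d$. Assumption \ref{as1} with $s=4$ also holds for any network with $C^4$ activations, a non-negative $C^4$ loss and positive weight decay.

\section{Complementary lemmas}
\begin{lemma}\label{taylor}
Let $f$ be $(s,L,D)$-smooth on $\cS\supset[\vx,\vy]$. Put $\vd=\vy-\vx$ and $q=D(\norm\vd/D)^{s/2}$. Then:
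\begin{enumerate}
\item[(i)] $\norm{\nabla f(\vy)-\nabla f(\vx)-\nabla^2f(\vx)\vd}\le Lq$;
\item[(ii)] $\left|f(\vy)-f(\vx)-\frac12\ip{\nabla f(\vx)+\nabla f(\vy)}\vd+\frac1{12}\ip{(\nabla^2f(\vy)-\nabla^2f(\vx))\vd}\vd\right|\le\frac12Lq^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $m=\min\{s,3\}$. Along the segment, the Hessian is H\"older continuous with exponent $m-2$ and constant $LD^{2-m}$. So the left side of (i) is at most $LD(\norm\vd/D)^{m-1}/(m-1)$. Now use $\norm\vd\le2D$, $m-1\ge s/2$ and $2^{m-1-s/2}\le m-1$.

For (ii), let $\phi(\tau)=f(\vx+\tau\vd)$. The expression inside the absolute value equals
\begin{align*}
\int_0^1\left(\tfrac12-\tau\right)\phi''(\tau)\,d\tau+\tfrac1{12}\left(\phi''(1)-\phi''(0)\right),
\end{align*}
which vanishes when $\phi''$ is affine. The function $\phi''$ is within $Lq^2$ of its Taylor polynomial of degree $k-2\le1$. This gives the bound $(\frac14+\frac16)Lq^2$.
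\end{proof}

\begin{lemma}\label{level}
Under Assumption \ref{as1}, $\Delta\le LD^2$. If $f(\vx)-f^*\le2\Delta$, then $\norm{\nabla f(\vx)}^2\le4L\Delta$, and $\cS$ contains the ball of radius $\frac12\sqrt{\Delta/L}$ around $\vx$.
\end{lemma}
\begin{proof}
Along a ray, the descent inequality with constant $L$ holds until $f-f^*$ first reaches $4\Delta$. On a ray from a minimizer this happens within distance $2D$, so $4\Delta\le2LD^2$. On the segment from $\vx$ to $\vx-\nabla f(\vx)/L$ the inequality keeps $f$ at most $f(\vx)$. It therefore holds on the whole segment and gives $\norm{\nabla f(\vx)}^2\le2L(f(\vx)-f^*)$. On any segment from $\vx$ of length $\frac12\sqrt{\Delta/L}$, it gives $f-f^*\le2\Delta+\Delta+\Delta/8<4\Delta$.
\end{proof}

\section{Omitted proof}\label{omitted}
\begin{proof}[Proof of Theorem \ref{thm5}]
Write points of $\R^3$ as $(z,w)\in\mathbb C\times\R$. The coordinate $w$ acts as a clock. It waits until the momentum is close to one and then sends $z$ onto an attracting cycle. Let $\mathsf F_\theta$ be one step of \eqref{rec} with exact gradients and momentum $\theta$, acting on the state $(\vy,\vp)$.

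\emph{The clock.} Let $\Omega(w)$ be smooth and even, equal to $1-w^2/2$ near $0$ and to $(|w|-1)^2/2$ for $|w|\ge\frac12$, with $\Omega'<0$ on $(0,1)$. Let $\beta_0<1$ be a step size allowed by Theorem \ref{thm1} for $\Omega$ with $s=4$ and $\Delta=1$. Fix $\beta\le\beta_0$.

Near $0$ the recursion for $\Omega$ is linear: $p^+=\theta(p+\beta w)$ and $w^+=(1+\beta)w+p^+$. From a positive start, $w$ increases and the ratio $\nu=p/w\in[0,1]$ obeys
\begin{align*}
\nu^+=\frac{\theta(\nu+\beta)}{1+\beta+\theta(\nu+\beta)}.
\end{align*}
As $\theta\to1$, these maps converge uniformly to a contraction of $[0,1]$. So the ratios converge to its fixed point.

Fix a small $\bar w>0$, and let $\epsilon_N>0$ be the start whose $N$th iterate in this linear regime is $\bar w$. As $N\to\infty$, the states at times $N+t$ converge to an orbit of $\mathsf F_1$ indexed by $t\in\mathbb Z$. This orbit does not depend on the sequence $\theta_t$. Its positions $w_t$ increase geometrically for $t\le0$. Passing to the limit in Theorem \ref{thm1} gives
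\begin{align*}
\sup_{t\ge0}\Omega(w_t)\le1-\beta\bar w^2/8,\qquad\sum_{t\ge0}\left(\Omega'(w_t)^2+|w_{t+1}-w_t|^4\right)<\infty.
\end{align*}
Hence $\inf_{t\ge0}|w_t|>0$, and the state tends to $(1,0)$ or $(-1,0)$. After shifting the index, we may assume that $0<w_t<w_{t+1}$ for $t\le1$ and $|w_t|\ge w_2$ for $t\ge2$.

\emph{The cycle.} For a large integer $m$ put $h=2\pi/m$, $\omega=\mathrm e^{ih}$, $z_j=\omega^j(2\omega-1)$ and
\begin{align*}
a+ib=-\frac{(\omega-1)^2}{2\omega-1}=\frac{4\sin^2(h/2)}{2-\bar\omega}=h^2-ih^3+\cO(h^4).
\end{align*}
Let $\psi$ be smooth, equal to one for $|z|\le2$ and to zero for $|z|\ge3$. With the real inner product on $\mathbb C$, define
\begin{align*}
\beta\phi_1(z)&=\psi(z)\ip{1-\omega}z,\\
\beta\phi_2(z)&=\frac a2\psi(z)|z|^2+b\sum_{j=1}^m\psi\left(\frac{12(z-z_j)}h\right)\ip{iz_j}{z-z_j}.
\end{align*}
The terms of the sum have disjoint supports. Choose a smooth $\chi_1(w)$ that equals one near $w_1$ and is supported in $(w_0,w_2)$. Choose a smooth $\chi_2(w)$ that vanishes near $[-w_1,w_1]$ and equals one near $\{|w|\ge w_2\}$. Put $\phi=\chi_1\phi_1+\chi_2\phi_2$ and consider the objective $\Omega+\phi$.

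The cutoffs are constant near every $w_t$, so $\phi$ does not affect the clock orbit. In the $z$ coordinate, $\mathsf F_1$ has the orbit
\begin{align*}
x_t=\omega^{\max\{t,0\}},\qquad y_t=1\ \ (t\le1),\qquad y_t=z_{t-2}\ \ (t\ge2).
\end{align*}
Indeed, $y_t=2x_{t-1}-x_{t-2}$, while $y_t-x_t$ equals $0$, $1-\omega$ and $(a+ib)y_t$ for $t\le0$, $t=1$ and $t\ge2$. These are the values of $\beta\nabla_z\phi$ along the orbit. So the joint orbit tends to an $m$-cycle on which the gradient is non-zero.

\emph{Trapping.} Near each state of the cycle, $\mathsf F_1$ is affine with the same linear part. Its blocks are $\left(\begin{smallmatrix}1-2\lambda&1\\-\lambda&1\end{smallmatrix}\right)$ with $\lambda\in\{a,\beta\}\subset(0,1)$, and their eigenvalues have modulus $\sqrt{1-\lambda}$. In a suitable norm this linear part is a contraction. Take small open balls of a common radius around the cycle states, on which the gradient is bounded away from zero. For all $\theta$ close enough to one, $\mathsf F_\theta$ maps each ball into the next.

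Start NAG at $(1,\epsilon_N)$. The coordinate $z$ stays at rest until the clock passes $w_0$. As $N\to\infty$, the shifted states converge to the joint orbit above. For large $N$, the run therefore enters one of the balls at a time after which all $\theta_t$ are close to one, and it stays in their union from then on. By continuity, the same holds for nearby starting points.

\emph{One function for all rational step sizes.} For fixed $\beta$, the derivatives of $\phi$ of orders $0$ to $3$ are $\cO(h)$, and the fourth is $\cO(1)$. So the $C^s$ norm of $\phi$ tends to zero as $m\to\infty$, for every $s\in(3,4)$. Enumerate the rationals in $(0,\beta_0]$ as $\beta_1,\beta_2,\dots$, and choose disjoint discs $\{|z-o_l|\le3r_l\}$ inside the unit disc. Let $\phi^{(l)}$ be the function constructed for $\beta_l$, and set
\begin{align*}
f(z,w)=\Omega(w)+\max\{0,|z|-1\}^5+\sum_{l\ge1}r_l^2\,\phi^{(l)}\left(\frac{z-o_l}{r_l},w\right).
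\end{align*}
Choose the $l$th period so large that the $l$th summand has $C^s$ norm at most $2^{-l}$ for $s=4-\frac1{l+1}$. The series then converges in $C^s$ for every $s\in(3,4)$, and $f$ is coercive. Inside the $l$th disc, the trapped runs with step size $\beta_l$ are reproduced with $z$ rescaled by $r_l$. This proves the theorem.
\end{proof}

\end{document}
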